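\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\pspace}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\nexptime}{\ensuremath{\mathbf{NEXPTIME}}}
\newcommand{\aexpp}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}}
\newcommand{\rbv}{\ensuremath{\mathsf{RBV2}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\low}{\mathit{low}}

\begin{document}

\begin{frontmatter}
\title{On the Complexity of Bit-Vector Ring Arithmetic \\
  with Boundedly Many Quantifier Alternations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We consider quantified bit-vector formulas with binary-encoded
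  bit-widths that use only equality, addition, multiplication, bitwise
  negation, left shift, and truncation. We show that prenex formulas of
  this kind with any fixed number of quantifier blocks can be decided,
  and their models counted, in polynomial space. Adding any one of the
  remaining basic bit-vector operators makes two blocks \nexptime-hard.
  The upper bound comes from a cell decomposition for polynomial
  congruences modulo a prime power $p^n$. Its size is polynomial in $p$,
  $n$, and the number and size of the polynomials, with an exponent that
  is only polynomial in the number of variables.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A bit-vector formula with binary-encoded bit-widths can speak about
exponentially many bits. The obvious decision procedure assigns a value
to each of them, and for the full signature this is essentially optimal.
Kovásznai et al.~\cite{KFB16} have shown that satisfiability is
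\nexptime-complete already without quantifiers. Jonáš and
Strejček~\cite{JS18} have shown that with quantifiers it is complete for
\aexpp, that is, for exponential time with polynomially many
alternations. Their reduction stores the truth table of a Boolean
function in a bit-vector and reads it by an indexing operation.

These lower bounds do not say what the arithmetic itself costs. Solvers
that reason about polynomials modulo $2^w$~\cite{REKBK24} or instantiate
quantifiers on the word level~\cite{NPRBT18} rely on the expectation
that individual bits can often be ignored. This is well understood for
linear constraints, both modular~\cite{JC16} and
$p$-adic~\cite{Wei88,BF25}. For nonlinear constraints, the $p$-adic
procedures of Cohen~\cite{Coh69} and Denef~\cite{Den86} apply, but they
remove one variable at a time and the growth of degrees compounds.
Efficient algorithms for counting roots modulo prime powers have been
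given for one variable~\cite{DMS19} and for two variables with constant
degree~\cite{CS23}. Over the reals, Grigoriev~\cite{Gri88} and
Renegar~\cite{Ren92} handle a fixed number of quantifier blocks in singly
exponential time. Their methods use connected components and critical
points, and we know of no published counterpart for alternating
quantifiers over $\Z/2^w$.

In this paper, we provide such a counterpart. Consider prenex formulas
built from equality, addition, multiplication, bitwise negation, left
shift, and truncation. If $\varphi$ has $k$ quantifier blocks, $m$
variables and shifts, and bit-widths at most $w$, we eliminate its
quantifiers (using wider bit-vectors in the result) and count its models
in time
\[
  (|\varphi|\,w)^{m^{\Oh(k)}},
\]
and also in space $|\varphi|^{\Oh(k)}$. Satisfiability is thus in
\pspace{} for each fixed $k$. Every other operator in the signature
of~\cite{JS18} restores indexing and makes two blocks \nexptime-hard.

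The main step is a partition of $\Z_p^m$ into singly exponentially many
cells on which given congruences have constant truth values
(Theorem~\ref{thm:cells}). Three of its ingredients are borrowed. Cells
are centered by means of derivatives, as in~\cite{Coh69,Den86}.
Derivatives are taken along previously chosen equations, as in the
stratification of Gabrielov and Vorobjov~\cite{GV95}. The number of
charts may grow with the precision, as in the real parametrizations of
Yomdin~\cite{Yom08} and of Binyamini and Novikov~\cite{BN19}. The new
ingredient is Lemma~\ref{lem:det}. It bounds the required order of
differentiation in terms of the original precision, regardless of the
degrees reached so far, and this prevents doubly exponential growth.

\section{Quantified Ring Formulas}

We use the signature of~\cite{JS18}. Its predicates are $=$, $\leq_u$,
and $\leq_s$. Its functions are addition, multiplication, unsigned
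division ($\div$), the bitwise operations $\sim$, $\&$, $|$, $\oplus$,
the shifts $\ll$ and $\gg$, concatenation ($\cdot$), and extraction. The
amount of a shift is an arbitrary term, and a shift by at least the
bit-width yields $0$. Constants, bit-widths, and bounds of extractions
are written in binary, and $|\varphi|$ is the resulting length of
$\varphi$. The \emph{truncation} $\low_n(t)$ is the extraction of the
$n$ least significant bits of $t$.

\begin{definition}
  The \emph{ring operators} are $=$, $+$, $*$, $\sim$, $\ll$, and
  truncation. A \emph{ring formula} is a prenex formula built from
  variables, constants, ring operators, and Boolean connectives. The
  \emph{$\rbv_k$ satisfiability problem} asks whether a given closed
  ring formula with at most $k$ blocks of like quantifiers is true.
\end{definition}

For a prime $p$, we write $\Z_p$ and $\Q_p$ for the $p$-adic integers and
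numbers, and $v$ for the $p$-adic valuation. A number is \emph{integral}
if it lies in $\Z_p$, and a \emph{unit} if its valuation is $0$. A
bit-vector of width $n$ can be viewed as an element of $\Z_2$ of which
only the residue modulo $2^n$ matters. A congruence
$f \equiv 0 \pmod{p^n}$ says that $f/p^n$ is integral, so we work with
integrality conditions on rational polynomials.

A polynomial over $\Q$ is given as $P/d$, where $P$ has integer
coefficients and $d$ is a positive integer. Its \emph{size} is the
maximum of $\deg P$, $\log_2 d$, and the binary logarithm of the sum of
the absolute values of the coefficients of $P$.

\section{Parallel Complexity}

Our space bounds are obtained from circuits of small depth. Throughout,
$m \geq 2$ is the number of variables, $y=(y_1,\dots,y_m)$, and $B \geq p$
is an integer bounding the input. All implied constants are absolute.

\begin{definition}
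  A quantity is \emph{moderate} if it is at most $B^{m^{\Oh(1)}}$. A
  computation is \emph{fast} if it is performed by logspace-uniform
  Boolean circuits of moderate size and of depth $(m\log B)^{\Oh(1)}$.
\end{definition}

A fast computation can be simulated in moderate time, and also in space
$(m \log B)^{\Oh(1)}$~\cite{Bor77}. As usual, the write-only output tape
does not count towards space. Integer arithmetic, iterated products of
polynomials and matrices, determinants, matrix inverses, and greatest
common divisors of univariate polynomials are in
$\mathbf{NC}$~\cite{BGH82,Coo85}. They are therefore fast on data of
moderate size, where polynomials in $m$ variables are written densely
and multiplied by Kronecker substitution. We may run moderately many
fast computations in parallel, and $(m\log B)^{\Oh(1)}$ of them in
sequence, provided that all data obey one moderate bound.

We also need to approximate nonsingular solutions of square systems. The
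next proof combines Canny's perturbation~\cite{Can90} with $p$-adic
versions of Thom encodings~\cite{CR88} and of the sign determination of
Ben-Or et al.~\cite{BKR86}.

\begin{lemma}\label{lem:solve}
  Let $G_1,\dots,G_m\in\Z[y]$ have moderate size and let $n$ be
  moderate. There is a fast computation of a list of integer points such
  that every common zero $a\in\Z_p^m$ with nonzero Jacobian determinant
  is congruent modulo $p^n$ to a point of the list.
\end{lemma}
\begin{proof}
  Let $D$ exceed all degrees and let $\lambda$ be a new variable. The
  rules $y_j^D\to-\lambda G_j$ lower the degree in $y$. They express
  $y_i$ times any monomial with all exponents below $D$ as a
  $\Z[\lambda]$-combination of such monomials. Let $M_i(\lambda)$ be the
  matrix of these combinations. It is obtained by matrix powering, since
  one round of rewriting is a linear map and $mD$ rounds suffice. At
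  every solution of the system $y_j^D+\lambda G_j=0$, the value of $y_i$
  is an eigenvalue of $M_i(\lambda)$. By the implicit function theorem,
  this system has solutions tending to $a$ as $1/\lambda\to0$ in $\Q_p$.
  Hence $a_i$ is a root of the coefficient of the highest power of
  $\lambda$ in $\det(X-M_i(\lambda))$.

  It thus suffices to approximate the roots in $\Z_p$ of a nonzero
  $R\in\Z[X]$ of moderate size, and then to list all $m$-tuples of
  approximations. We may assume that $R$ is squarefree of degree
  $d\geq1$. Put $R^{[i]}=R^{(i)}/i!$ and $M=\lfloor\log_p d\rfloor+3$,
  and extend $v$ to an algebraic closure of $\Q_p$.

  Let $\alpha\in\Z_p$ be a root and $\alpha'$ any other root. Put
  $A_l=R^{[l]}(\alpha)(\alpha'-\alpha)^l$, so that $A_0=0$, and choose
  $i\geq1$ minimizing $v(A_i)-2i$. The difference
  $\Delta=R^{[i-1]}(\alpha')-R^{[i-1]}(\alpha)$ satisfies
  \[
    (\alpha'-\alpha)^{i-1}\Delta=\sum_{l\geq i}\frac{i}{l-i+1}\binom li A_l .
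  \]
  As $v(l-i+1)\leq l-i$, the term $iA_i$ has strictly the least
  valuation. Since $v(A_i)\leq v(A_{i-1})+2$, we get $\Delta\neq0$ and
  $v(\Delta)<v(R^{[i-1]}(\alpha))+M$. The roots of $R$ and all such
  differences are roots of integer polynomials of moderate size. So the
  nonzero ones have valuations in $[-V,V]$ for a moderate integer $V$.
  Consider the moderately many \emph{tests}
  \[
    T=(R^{[l]}-up^\gamma)/p^{\gamma+M},
    \qquad 0\leq l<d,\quad 0\leq\gamma\leq V,\quad 0\leq u<p^M .
  \]
  A root passes $T$ if $T$ has nonnegative valuation there. For $l=i-1$,
  $\gamma=\min(V,v(R^{[l]}(\alpha)))$, and a suitable $u$, the root
  $\alpha$ passes and $\alpha'$ fails. The outcomes of the tests
  therefore single out $\alpha$.

  Valuations in the field generated by one root have denominators at
  most $d$. Hence $pT^{2d}$ has valuation at least $1$ at passing roots
  and at most $-1$ at failing roots. Let $\ell=n+V+d$. On the roots,
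  $\chi_T=1/(1+(pT^{2d})^\ell)$ agrees modulo $p^\ell$ with the indicator
  of passing. Prescribed outcomes of a set of tests are likewise
  indicated by a product $\chi$ of factors $\chi_T$ and $1-\chi_T$. If
  $C$ is the companion matrix of $R$, the trace of $\chi(C)$ modulo
  $p^\ell$ gives the number of roots with these outcomes.

  Place the tests at the leaves of a balanced binary tree. Each node has
  at most $d$ realized vectors of outcomes, and we find them among the
  at most $d^2$ combinations of the vectors of its children. For each
  vector at the top node, output the trace of $C\chi(C)$ modulo $p^n$ if
  it is integral. For the vector of $\alpha$, this is $\alpha$ modulo
  $p^n$.
\end{proof}

\section{Cell Decomposition}

\begin{definition}
  A \emph{cell} is a set $\Phi(\Z_p^m)$, where
  \begin{equation}\label{eq:cell}
    \Phi_j(t_1,\dots,t_m)=\phi_j(t_1,\dots,t_{j-1})+p^{\beta_j}t_j
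    \qquad(1\leq j\leq m)
  \end{equation}
  for integer polynomials $\phi_j$ and integers $\beta_j\geq0$.
\end{definition}

By Fubini's theorem, this cell has Haar measure
$p^{-(\beta_1+\dots+\beta_m)}$.

\begin{example}
  Let $p=2$ and $w\geq3$, and let $\phi(t_1)$ be the binomial series of
  $\sqrt{1+8t_1}$ reduced modulo $2^w$. The congruence
  $y_2^2\equiv y_1\pmod{2^w}$ holds throughout the cell given by
  $y_1=1+8t_1$ and $y_2=\phi(t_1)+2^{w-1}t_2$. This single cell accounts
  for $2^{w-2}$ solutions. Its projection to $y_1$ is described by the
  integrality of $(y_1-1)/8$.
\end{example}

\begin{theorem}\label{thm:cells}
  Let $f_1,\dots,f_r\in\Q[y_1,\dots,y_m]$, and suppose that the prime
  $p$, the number $r$, and the sizes of the $f_i$ are at most $B$. There
  is a fast computation of a partition of $\Z_p^m$ into cells such that,
  on each cell, each $f_i$ is integral everywhere or nowhere. The number
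  of cells, the exponents $\beta_j$, and the sizes of the $\phi_j$ are at
  most $B^{m^{\Oh(1)}}$.
\end{theorem}

Projections of different cells may overlap, so the partition need not be
cylindrical. By adding measures, the theorem counts the solutions of
congruences modulo $p^n$.

The rest of this section proves the theorem. We move an arbitrary point
in $m$ steps to a nonsingular solution of $m$ equations, called its
anchor. The equations have short descriptions, so there are few anchors,
and the points with a given anchor form a cell. We use the constants
\[
  c=2m+3,\qquad S=mc+1,\qquad s_j=2(m-j)+1,\qquad L_j=(4c^2)^{m-j}B
\]
for $0\leq j\leq m$. Note that $s_j+2\leq c$ and $S\geq c+2$. For a
derivation $\delta$, we write $\delta^{[n]}=\delta^n/n!$.

\subsection{Towers and Germs}

A \emph{tower} has stages $m,m-1,\dots,0$. Stage $j$ consists of a
localization $R_j$ of $\Q[y]$, a finite list $F_j$ of elements of $R_j$,
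and functions $g_{j+1},\dots,g_m\in R_j$ such that
\[
  J_j=\det(\partial g_i/\partial y_l)_{j<i,l\leq m}
\]
is invertible in $R_j$. At stage $m$, we have $R_m=\Q[y]$, $J_m=1$, and
\[
  F_m=(y_1,\dots,y_m,\;p^{\varepsilon_1}f_1,\dots,p^{\varepsilon_r}f_r)
\]
for some integers $0\leq\varepsilon_i\leq B$.

Given stage $j\geq1$, let $D_j$ be the unique derivation of $R_j$ with
$D_jy_j=1$, with $D_jy_i=0$ for $i<j$, and with $D_jg_i=0$ for $i>j$. The
next stage is determined by a member $h_j$ of $F_j$, a rational number
$u_j$, and integers $\gamma_j\geq0$ and $1\leq\sigma_j,\kappa_j\leq cL_j$.
Put
\[
  \delta_j=p^{\gamma_j}D_j,\qquad
  \omega_j(n)=c\max(0,n-L_j),\qquad
  \omega'_j(n)=\omega_j(n)-n+\sigma_j .
\]
The list $F_{j-1}$ contains, in a fixed order of the indices, the functions
\[
  p^{\omega_j(n)}\delta_j^{[n]}h
  \quad\text{and}\quad
  p^{\omega'_j(n)}\delta_j^{[n]}h
  \qquad(h\in F_j,\ 0\leq n\leq cL_j).
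\]
We call them members of the \emph{first} and \emph{second kind}. In
particular, $F_{j-1}$ contains $\delta_j^{[n]}h$ for all $n\leq L_j$, and
so it contains $F_j$. The \emph{pivot} $\pi_j$ and the new equation $g_j$
are
\[
  \pi_j=p^{\omega'_j(\kappa_j)}\delta_j^{[\kappa_j]}h_j,\qquad
  g_j=\frac{p^{\omega'_j(\kappa_j)}}{\kappa_j}\,\delta_j^{[\kappa_j-1]}h_j-u_j .
\]
Thus $\delta_jg_j=\pi_j\in F_{j-1}$. We require $\pi_j\neq0$ and set
$R_{j-1}=R_j[1/\pi_j]$. A column operation gives
\begin{equation}\label{eq:jac}
  J_{j-1}=J_j\,D_jg_j=p^{-\gamma_j}\pi_jJ_j,
\end{equation}
which is invertible in $R_{j-1}$, as required.

A point $z\in\Z_p^m$ is \emph{$j$-regular} if $\pi_m,\dots,\pi_{j+1}$ are,
in turn, defined at $z$ with unit values, $g_{j+1},\dots,g_m$ vanish at
$z$, and all members of $F_j$ are integral at $z$. A \emph{$j$-germ} is a
tuple $\Psi\in\Q_p[[\tau]]^m$, in any finite set of variables $\tau$, such
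that $\Psi(0)$ is $j$-regular and $g_i(\Psi)=0$ for $i>j$. Every
$(j-1)$-germ is a $j$-germ. A $j$-germ is \emph{integral} if
$h(\Psi)\in\Z_p[[\tau]]$ for all $h\in F_j$. It is \emph{integral up to
  degree $L$} if the coefficients of these series in total degrees at
most $L$ are integral. We use three basic facts.

\begin{itemize}
\item[(G1)] By the formal implicit function theorem, a $j$-germ is
  determined by its constant term and its first $j$ components. These
  components can be any series with the appropriate constant terms.
  Changing them only in degrees above $L$ changes $h(\Psi)$, for
  $h\in R_j$, only in degrees above $L$.

\item[(G2)] For a $j$-germ $\Psi$ and a new variable $t$, let
  $\ext_j\Psi$ be the $j$-germ with the same constant term whose first
  $j$ components are $\Psi_1,\dots,\Psi_{j-1},\Psi_j+p^{\gamma_j}t$. The
  chain rule gives
  $\partial_t\,h(\ext_j\Psi)=(\delta_jh)(\ext_j\Psi)$ for $h\in R_j$, and
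  hence
  \[
    h(\ext_j\Psi)=\sum_{n\geq0}(\delta_j^{[n]}h)(\Psi)\,t^n .
  \]

\item[(G3)] Let $\Z_p\langle\tau\rangle$ be the ring of integral series
  whose coefficients tend to $0$. Call a $j$-germ \emph{convergent} if
  each $h(\Psi)$ with $h\in F_j$ lies in this ring and is congruent
  modulo $p$ to its constant term. The pivots $\pi_i(\Psi)$, $i>j$, are
  then invertible in the ring, so substitution of $\Psi$ maps $R_j$ into
  $\Z_p\langle\tau\rangle[1/p]$ and commutes with evaluation at any
  integral point $\tau_0$. In particular, $\Psi(\tau_0)$ is $j$-regular
  and $\Psi(\tau_0+\tau)$ is a $j$-germ. If $\Psi$ is integral, then
  $\Psi(p\tau)$ is convergent.
\end{itemize}

The following lemma says that finitely many Taylor coefficients control
all the others. Neither $L_j$ nor $s_j$ depends on the degrees or
coefficients of the functions created in the tower.

\begin{lemma}\label{lem:det}
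  Let $\Psi$ be a $j$-germ that is integral up to degree $L_j$ and whose
  first $j$ components lie in $\Z_p[[\tau]]$. Then $\Psi(p^{s_j}\tau)$ is
  integral.
\end{lemma}
\begin{proof}
  We repeatedly use this observation:
  \begin{itemize}
  \item[($*$)] if $A\in p^{-e}\Z_p[[\tau]]$ has integral coefficients in
    degrees at most $e$, then $A(p\tau)\in\Z_p[[\tau]]$.
  \end{itemize}
  It proves the case $j=m$, because $F_m\subseteq p^{-B}\Z_p[y]$. Assume
  the lemma for $j$, and let $\Psi$ satisfy its hypothesis for $j-1$.
  Write $s=s_j$ and $e=c^2L_j$, so that $L_{j-1}=4e$.

  Let $\Psi'$ be the $j$-germ obtained from $\Psi$ by keeping the
  constant term and the first $j-1$ components, and deleting the terms of
  degree above $4e$ from the $j$-th component. Its first $j$ components
  are integral, since $y_j\in F_{j-1}$. Let $\Theta(\tau,t)=\ext_j\Psi'$.
  The list $F_{j-1}$ contains $\delta_j^{[n]}h$ for $h\in F_j$ and
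  $n\leq L_j$, so $\Theta$ is integral up to degree $L_j$ by (G1) and
  (G2). By the induction hypothesis, $\Theta^*=\Theta(p^s\tau,p^st)$ is
  an integral $j$-germ. Taking divided derivatives in $t$, we obtain
  $(\delta_j^{[n]}h)(\Theta^*)\in p^{-sn}\Z_p[[\tau,t]]$ for all $h\in F_j$
  and all $n$.

  Both weights $\omega_j(n)$ and $\omega'_j(n)$ are at least $-n$.
  Moreover, $v(\kappa_j)\leq\kappa_j$ and $(s+2)cL_j\leq e$. Therefore
  \begin{equation}\label{eq:crude}
    H(\Theta^*)\in p^{-e}\Z_p[[\tau,t]]
    \qquad\text{for } H\in F_{j-1}\text{ and for }H=g_j .
  \end{equation}
  The number $u_j$ plays no role here, as $g_j(\Theta^*)$ has constant
  term $0$.

  We now recover $\Psi$ from $\Theta$. Put $b=e+2s$ and
  \[
    G(\tau,t)=p^{-b}\,g_j\bigl(\Theta(p^{s+1}\tau,p^bt)\bigr).
  \]
  We check that the coefficient of each $t^n$ in $G$ lies in
  $\Z_p[[\tau]]$.
  \begin{itemize}
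  \item For $n=0$, the series $g_j(\Psi')$ has no terms of degree at most
    $4e$, by (G1) and $g_j(\Psi)=0$. By~\eqref{eq:crude}, the valuations
    are at least $4e-e-b\geq0$.
  \item For $n=1$, the coefficient is $\pi_j(\Psi'(p^{s+1}\tau))$. The
    series $\pi_j(\Psi')$ is integral in degrees at most $4e$ by (G1), so
    \eqref{eq:crude} and ($*$) apply. Its constant term is a unit.
  \item For $n\geq2$, the valuations are at least
    $-b-e+n(b-s)\geq0$ by~\eqref{eq:crude}.
  \end{itemize}
  The formal implicit function theorem over $\Z_p$ yields
  $W\in\Z_p[[\tau]]$ with $W(0)=0$ and $G(\tau,W)=0$. Then
  $\Theta^*(p\tau,p^{b-s}W)$ is a $(j-1)$-germ with the same constant term
  and the same first $j-1$ components as $\Psi(p^{s+1}\tau)$. The two are
  equal by (G1). Now~\eqref{eq:crude} gives
  $H(\Psi(p^{s+1}\tau))\in p^{-e}\Z_p[[\tau]]$ for all $H\in F_{j-1}$. By
  ($*$), the germ $\Psi(p^{s+2}\tau)$ is integral, and $s+2=s_{j-1}$.
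\end{proof}

For a $j$-regular point $z$, viewed as a constant germ, the
\emph{$j$-th line} through $z$ is $\Lambda_{j,z}(t)=(\ext_jz)(p^St)$.

\begin{lemma}\label{lem:line}
  Let $z$ be a $j$-regular point at which all members of $F_{j-1}$ are
  integral and $\pi_j$ is a unit. Then $\Lambda_{j,z}$ is convergent.
  Every member of $F_{j-1}$ is integral and constant modulo $p$ on
  $\Lambda_{j,z}(\Z_p)$, and $t\mapsto g_j(\Lambda_{j,z}(t))$ is a
  bijection from $\Z_p$ onto $g_j(z)+p^S\Z_p$.
\end{lemma}
\begin{proof}
  Lemma~\ref{lem:det}, applied to $\ext_jz$, gives
  $v(\delta_j^{[n]}h(z))\geq-s_jn$ for $h\in F_j$ and all $n$. Let
  $\omega$ be $\omega_j$ or $\omega'_j$. For $n>cL_j$ we have
  $\omega(n)-s_jn\geq n-cL_j>0$. Together with the hypothesis, this shows
  that $p^{\omega(n)}\delta_j^{[n]}h(z)$ is integral for every $n$.

  For $H=p^{\omega(i)}\delta_j^{[i]}h$, the coefficient of $t^n$ in
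  $H(\Lambda_{j,z})$ is
  \[
    \binom{i+n}{n}\,p^{Sn+\omega(i)}\,\delta_j^{[i+n]}h(z).
  \]
  Since $\omega(i+n)\leq\omega(i)+cn$, its valuation is at least
  $(S-c)n$. This proves the first two claims. The derivative of
  $p^{-S}(g_j(\Lambda_{j,z})-g_j(z))$ is $\pi_j(\Lambda_{j,z})$. So the
  former series has a unit linear coefficient, and its coefficient of
  $t^{n+1}$ has valuation at least $(S-c)n-v(n+1)\geq n$. By Hensel's
  lemma, it permutes $\Z_p$.
\end{proof}

If $z'=\Lambda_{j,z}(t_0)$, then $z'$ satisfies the same hypothesis, and
$\Lambda_{j,z'}(t)=\Lambda_{j,z}(t_0+t)$ by (G1) and (G3). Moves along
lines are therefore reversible.

\subsection{The Partition}

The following \emph{descent} assigns a tower and a point to each
$x\in\Z_p^m$. Put $\varepsilon_i=\max(0,-v(f_i(x)))$ and $z_m=x$. This
point is $m$-regular. For $j=m,\dots,1$, given a $j$-regular point $z_j$,
proceed as follows.
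\begin{enumerate}
\item Let $\gamma_j$ be the least integer for which all members of the
  first kind are integral at $z_j$. Large integers work, and
  $\gamma_j\geq0$ because $\delta_jy_j=p^{\gamma_j}$.
\item Let $\sigma_j$ be the least integer for which all members of the
  second kind are integral at $z_j$. Then $\sigma_j\leq cL_j$, and
  $\sigma_j\geq1$ by the minimality of $\gamma_j$.
\item Let $\pi_j$ be the first member of the second kind that is a unit
  at $z_j$. This determines $h_j$ and $\kappa_j$. We have $\kappa_j\geq1$,
  since $p^{\sigma_j}h(z_j)$ is not a unit for $h\in F_j$.
\item Let $u_j$ be the unique element of $\Z[1/p]\cap[0,p^S)$ for which
  $g_j(z_j)\in p^S\Z_p$. Let $z_{j-1}$ be the unique zero of $g_j$ on
  $\Lambda_{j,z_j}(\Z_p)$. By Lemma~\ref{lem:line}, it exists and is
  $(j-1)$-regular.
\end{enumerate}
The point $z_0$ is the \emph{anchor} of $x$. We record two properties.
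\begin{itemize}
\item[(D1)] Parameters $\gamma_j,\sigma_j,h_j,\kappa_j$ of a tower are
  the ones selected at $z_j$ if and only if all members of $F_{j-1}$ are
  integral at $z_j$ and $\pi_j$ is the first unit of the second kind
  there. Indeed, a unit pivot with $\sigma_j\geq1$ shows that neither
  $\gamma_j$ nor $\sigma_j$ can be lowered.
\item[(D2)] The number $p\kappa_ju_j$ is an integer. Indeed,
  $\omega'_j(\kappa_j)\geq\omega'_j(\kappa_j-1)-1$, so
  $p\kappa_j(g_j+u_j)$ is integral at $z_j$.
\end{itemize}

\begin{lemma}\label{lem:cell}
  Let $a$ be the anchor of $x$. The points whose descent yields the same
  tower and the same anchor form a cell containing $a$, with
  $\beta_j=\gamma_j+S$. With $\beta=\beta_1+\dots+\beta_m$, its
  polynomials $\phi_j$ can be taken to have degree less than $\beta$ and
  coefficients in $[0,p^\beta)$.
\end{lemma}
\begin{proof}
  Let $C$ be the set of endpoints $z'_m$ of all sequences
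  \[
    z'_0=a,\qquad z'_j=\Lambda_{j,z'_{j-1}}(t_j),\qquad t_j\in\Z_p .
  \]
  By Lemma~\ref{lem:line}, each $z'_j$ is defined and $j$-regular. As
  moves are reversible, $C$ contains every point with the given tower
  and anchor.

  Conversely, take such a sequence. The lists $F_j$ are nested, so each
  member of $F_{j-1}$ is integral with the same residue modulo $p$ at
  $z'_j$, at $a$, and at $z_j$. In particular, the descent from $z'_m$
  starts with the same $\varepsilon_i$. Suppose that it has reached
  $z'_j$. By (D1), it selects the same $\gamma_j,\sigma_j,h_j,\kappa_j$.
  Since $g_j(z'_{j-1})=0$, we have $g_j(z'_j)\in p^S\Z_p$. So it selects
  the same $u_j$ and moves to $z'_{j-1}$. Thus $C$ is the set in the
  statement. Taking all $t_j=0$ shows that $a\in C$.

  To parametrize $C$, let $\Psi^0=a$ and $\Psi^j=\ext_j\Psi^{j-1}$, with
  new variable $t_j$. We claim that $\Psi^j(p^{jc}t)$ is an integral
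  $j$-germ. This is clear for $j=0$. If $\Psi$ is an integral
  $(j-1)$-germ, then $\ext_j\Psi$ satisfies the hypothesis of
  Lemma~\ref{lem:det} by (G2). As $s_j\leq c$, the claim follows by
  induction.

  Hence every $\Psi^j(p^St)$ is convergent. By (G1) and (G3), fixing
  $t_1,\dots,t_{j-1}$ in it gives the $j$-th line through $z'_{j-1}$. It
  follows that $C=\Phi(\Z_p^m)$ for $\Phi(t)=\Psi^m(p^St)$. By
  construction, $\Phi$ has the form~\eqref{eq:cell}, with power series
  $\phi_j$. Its coefficients of degree $n$ are divisible by $p^n$,
  because $S=mc+1$. By (G2), the coefficient of
  $t_1^{n_1}\cdots t_m^{n_m}$ in $\Phi_i$ is the value at $a$ of
  \begin{equation}\label{eq:coef}
    p^{S(n_1+\dots+n_m)}\,\delta_1^{[n_1]}\cdots\delta_m^{[n_m]}y_i .
  \end{equation}

  Finally, reduce each $\phi_j$ modulo $p^\beta$ and call the resulting
  map $\Phi'$. For integral $t$, solve $\Phi'(t')=\Phi(t)$ one coordinate
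  at a time. By induction, $t'_j\equiv t_j$ modulo
  $p^{\beta-\beta_1-\dots-\beta_j}$, so $t'$ is integral. The same
  argument works in the other direction. Hence $\Phi'(\Z_p^m)=C$.
\end{proof}

The cells of Lemma~\ref{lem:cell} partition $\Z_p^m$, and the numbers
$\varepsilon_i$ are constant on each of them. Every cell contains its
anchor, and the descent from an anchor never moves. It remains to
compute the cells.

\subsection{Computing the Cells}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
  \emph{Sizes.} Define
  \[
    q_m=1,\qquad N_j=1+(2m+2)cL_j,\qquad q_{j-1}=q_j^{2N_j}\pi_j .
  \]
  Thus $q_j$ is a unit wherever $\pi_m,\dots,\pi_{j+1}$ are units. We show
  by induction that $q_j$, $q_j/J_j$, all $q_jg_i$ with $i>j$, and all
  $q_jh$ with $h\in F_j$ are polynomials, and we bound their sizes by a
  number $E_j$. We can take $E_m=B^{\Oh(1)}$.

  By Cramer's rule, $D_j=q_j^{-(2m+1)}\partial$ for a derivation
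  $\partial$ of $\Q[y]$ whose coefficients have size at most
  $m^{\Oh(1)}E_j$. For a polynomial $P$,
  \begin{equation}\label{eq:der}
    D_j\Bigl(\frac{P}{q_j^{\,l}}\Bigr)
    =\frac{q_j\,\partial P-l\,P\,\partial q_j}{q_j^{\,l+2m+2}} .
  \end{equation}
  So for $h\in F_j$ and $n\leq cL_j$, the function $q_j^{N_j}D_j^{[n]}h$ is
  a polynomial of size at most $(mL_j)^{\Oh(1)}E_j$. Since $q_j(z_j)$ is a
  unit, the descent selects $\gamma_j\leq(mL_j)^{\Oh(1)}E_j$. Together
  with~\eqref{eq:jac} and (D2), this proves the claim for $j-1$, with
  $E_{j-1}=(mL_j)^{\Oh(1)}E_j$. As $L_j\leq m^{\Oh(m)}B$, all $E_j$ and
  $\gamma_j$ are at most $m^{\Oh(m^2)}B^{\Oh(m)}$, and so they are
  moderate. The same holds for $\beta$ and for the lengths of the lists
  $F_j$.

  Each $q_j$ divides $q_0$. By the same calculation, the
  functions~\eqref{eq:coef} with $n_1+\dots+n_m<\beta$ are polynomials of
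  moderate size divided by moderate powers of $q_0$. The numerator
  in~\eqref{eq:der} is linear in $P$, so iterated derivatives are given
  by iterated matrix products. All the polynomials above thus have a
  fast computation from the parameters of the tower. Let $E$ be a
  moderate bound on their sizes.

  \emph{Codes.} The \emph{code} of a tower lists, for each $j$, the
  numbers $\gamma_j,\sigma_j,\kappa_j,u_j$ and the position of $h_j$ in
  $F_j$. If $h_j$ descends from a member $p^{\varepsilon_i}f_i$ of $F_m$,
  the code also lists this $\varepsilon_i$. The code determines all
  $\delta_j$, $\pi_j$, $q_j$, and $g_j$, since the remaining
  $\varepsilon_i$ do not enter their definitions. By (D2), there are at
  most $p^{S+1}cL_j$ choices of $u_j$ for each $\kappa_j$. A code
  therefore has $\Oh(m)$ entries with moderate ranges, and there are
  moderately many codes. We process them all in parallel, discarding
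  those with a zero pivot.

  \emph{Anchors.} Fix a code. Let $G_j\in\Z[y]$ be $q_0g_j$ multiplied by
  its integer denominator. An anchor with this code is a zero of
  $G=(G_1,\dots,G_m)$. There $q_0$ is a unit and $v(J_0)\leq0$
  by~\eqref{eq:jac}, so the Jacobian determinant of $G$ has valuation at
  most $V=mE$.

  Apply Lemma~\ref{lem:solve} with $n=2V+\beta+E+1$. Keep the points
  $\tilde a$ at which $G\equiv0\pmod{p^n}$ and the Jacobian determinant
  has valuation at most $V$. By the multivariate Hensel lemma, each of
  them is congruent modulo $p^{V+1}$ to exactly one zero $a\in\Z_p^m$ of
  $G$, and $a\equiv\tilde a\pmod{p^{n-V}}$. Keep one point in each class
  modulo $p^{V+1}$. Every anchor with this code is now represented
  exactly once.

  Polynomials of size at most $E$ have values at $a$ and $\tilde a$ that
  are congruent modulo $p^{\beta+1}$. We can therefore compute all
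  $\varepsilon_i$ at $a$ and compare them with those in the code. We then
  construct the full lists $F_j$ and test the condition in (D1) at $a$
  for $j=m,\dots,1$. The test for $j$ divides only by powers of $q_j(a)$,
  which the earlier tests have shown to be a unit. Every anchor with this
  code passes. Conversely, if all tests succeed, then $q_0(a)$ is a unit
  and all $g_j$ vanish at $a$. The descent from $a$ then produces this
  code and never moves, so $a$ is an anchor.

  For each anchor found, evaluate the functions~\eqref{eq:coef} at
  $\tilde a$ modulo $p^\beta$. Their denominators are units and their
  values at $a$ are integral, so this gives the polynomials $\phi_j$ of
  Lemma~\ref{lem:cell}. Each cell is output exactly once, and all steps
  are fast.
\end{proof}

\section{Complexity of $\rbv_k$ Satisfiability}

We first prove the upper bound. The projection of a cell has a
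quantifier-free description, so one application of
Theorem~\ref{thm:cells} removes a whole block of quantifiers.

\begin{theorem}\label{thm:main}
  Let $\varphi$ be a ring formula with at most $k\geq1$ quantifier blocks
  and with bit-widths at most $w$. Let $m\geq2$ bound the number of its
  variables plus the number of its shifts. The following can be computed
  in time $(|\varphi|\,w)^{m^{\Oh(k)}}$, and also in space
  $|\varphi|^{\Oh(k)}$:
  \begin{enumerate}
  \item an equivalent quantifier-free formula whose atoms are polynomial
    equations in the free variables, extended by zeros to a larger
    bit-width;
  \item the number of assignments to the free variables that satisfy
    $\varphi$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We may assume $m\leq|\varphi|$. Let all variables range over $\Z_2$. We
  represent each term of width $n$ by an integer polynomial that is
  correct modulo $2^n$. Constants, sums, and products are translated
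  literally, ${\sim}t$ becomes $-1-t$, and truncation leaves the
  polynomial unchanged. A shift $t\ll t'$ of width $n$ becomes a fresh
  variable $z$ with the constraint
  \[
    \bigvee_{0\leq i<n}(t'\equiv i\wedge z\equiv2^it)\ \vee\
    \Bigl(z\equiv0\wedge\bigwedge_{0\leq i<n}t'\not\equiv i\Bigr),
  \]
  where congruences are modulo $2^n$. The constraint determines $z$
  modulo $2^n$. We can thus add $z$ to the innermost block, with the
  constraint as a conjunct if the block is existential and as a premise
  if it is universal. If there is no block, we create one. The matrix is
  now a Boolean combination of integrality conditions to which
  Theorem~\ref{thm:cells} applies with $p=2$ and $B=\Oh(|\varphi|\,w)$.

  Order the variables so that the free ones come first, followed by the
  blocks from the outermost to the innermost. Compute the partition. The
  matrix has a constant truth value on each cell, which we read at the
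  integer point $\Phi(0)$. For a cell~\eqref{eq:cell}, define polynomials
  \[
    W_j=2^{-\beta_j}\bigl(y_j-\phi_j(W_1,\dots,W_{j-1})\bigr)\in\Z[1/2][y_1,\dots,y_j].
  \]
  The projection of the cell to the first $l$ coordinates consists of the
  points of $\Z_2^l$ at which $W_1,\dots,W_l$ are integral. Each of the
  $m$ substitutions multiplies the size by a moderate factor, so the
  $W_j$ have moderate size and a fast computation.

  If the innermost block is existential, replace it and the matrix by
  the union of the projections of the true cells. If it is universal,
  use the complement of the union of the projections of the false cells.
  The result is again a Boolean combination of integrality conditions,
  with $B$ replaced by $B^{m^{\Oh(1)}}$. We keep the eliminated variables
  as dummies and repeat.

  After at most $k$ rounds, no quantifiers remain. Each atom states that
  some $P/2^n$ is integral. After scaling, we may use one $n\geq w$ for
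  all atoms, and the atom becomes the equation $P=0$ of width $n$. The
  whole formula is equivalent to $\varphi$ for any $2$-adic
  representatives of the free bit-vectors, in particular for their
  extensions by zeros. This proves the first part. For the second part,
  apply Theorem~\ref{thm:cells} once more, add the measures of the true
  cells, and multiply by the total number of assignments.

  The computation uses uniform circuits of size $B^{m^{\Oh(k)}}$ and depth
  $(|\varphi|\,m^k\log B)^{\Oh(1)}$. Since $\log w\leq|\varphi|$, both
  bounds follow.
\end{proof}

We now show that the bound depends on the exact choice of operators. The
reduction is that of Jonáš and Strejček~\cite{JS18}, with indexing
expressed in other ways.

\begin{theorem}\label{thm:hard}
  If any one of $\leq_u$, $\leq_s$, $\div$, $\&$, $|$, $\oplus$, $\gg$,
  concatenation, and unrestricted extraction is added to the ring
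  operators, satisfiability of closed formulas with prefix
  $\exists^*\forall^*$ is \nexptime-hard.
\end{theorem}
\begin{proof}
  Truth of dependency quantified Boolean formulas is
  \nexptime-hard~\cite{PRA01}. These can be written as
  $\exists f_1\dots\exists f_r\,\forall b_1\dots\forall b_n\,\psi$, where
  $\psi$ is a Boolean combination of propositions $b_l$ and of Boolean
  functions $f_j$ applied to tuples of distinct propositions.

  Let $w=2^{n+1}$. Represent every function and proposition by a variable
  of width $w$. Restrict the variables of propositions to $0$ and $1$ by
  a premise, and translate a proposition $b$ to $x_b=1$. Translate an
  application $f(b'_0,\dots,b'_{l-1})$ to the statement that bit
  $i=\sum_j2^jx_{b'_j}$ of $x_f$ is set. The value of $i$ is at most
  $w-2$. Table~\ref{tbl:index} expresses this statement with each of the
  operators, where $s-s'$ abbreviates $s+{\sim}s'+1$. The translation
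  preserves truth and takes polynomial time.
\end{proof}

\begin{table}[tbp]
  \centering
  \begin{tabular}{ll@{\qquad}ll}
    \toprule
    Operator & Formula & Operator & Formula\\
    \midrule
    $\&$ & $(x\mathbin{\&}e)=e$ & $\leq_u$ & $(1\ll(w-1))\leq_u t$\\
    $|$ & $(x\mathbin{|}e)=x$ & $\leq_s$ & $\neg(0\leq_s t)$\\
    $\oplus$ & $(x\oplus e)+e=x$ & concatenation & $t=1^{[1]}\cdot\low_{w-1}(t)$\\
    $\gg$ & $\low_1(x\gg i)=1$ & extraction & $\mathit{extract}(t,w-1,w-1)=1$\\
    $\div$ & $\low_1(x\div e)=1$ & & \\
    \bottomrule
  \end{tabular}
  \caption{Formulas stating that bit $i\leq w-2$ of a bit-vector $x$ of
    width $w$ is set. Here $e=1\ll i$ and $t=x\ll(w-1-i)$, and $1^{[1]}$
    is the constant $1$ of width one.}
  \label{tbl:index}
\end{table}

\begin{corollary}
  For every fixed $k$, the $\rbv_k$ satisfiability problem is in \pspace.
  For $k\geq2$, no further operator of the signature can be added while
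  keeping this bound, unless $\pspace=\nexptime$.
\end{corollary}

\begin{table}[tbp]
  \centering
  \begin{tabular}{lll}
    \toprule
    Operators & Quantifier blocks & Complexity\\
    \midrule
    Ring & any fixed number & in \pspace{} (Theorem~\ref{thm:main})\\
    Ring and any other & two & \nexptime-hard (Theorem~\ref{thm:hard})\\
    All & one, existential & \nexptime-complete~\cite{KFB16}\\
    All & unbounded & \aexpp-complete~\cite{JS18}\\
    \bottomrule
  \end{tabular}
  \caption{Satisfiability of prenex bit-vector formulas with binary
    encoding.}
  \label{tbl:summary}
\end{table}

\section{Conclusions}

For prenex ring formulas with a fixed number of quantifier blocks,
satisfiability, quantifier elimination, and model counting need only
polynomial space, although a single variable may hold exponentially many
bits. Each remaining operator of the signature gives access to those
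bits and makes two blocks \nexptime-hard. Table~\ref{tbl:summary} places
these results next to the known ones. The underlying cell decomposition
holds for every prime $p$, with a cost that depends on $p$ rather than on
$\log p$. We have not shown that the \pspace{} bound is tight. Formulas
of width one make $\rbv_k$ satisfiability hard for the $k$-th level of
the polynomial hierarchy, and its exact position between that level and
\pspace{} remains open.

\end{document}
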